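\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Controllability with nonlocal initial conditions]{A Quasi-Analytic Threshold for the Controllability of Heat Hemivariational Inequalities with Nonlocal Initial Conditions}
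\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dirichlet heat equation in $\LL^2(\Omega)$ with a control on an open subset, a Clarke subdifferential term of at most pointwise linear growth, and a nonlocal condition $q(0)\in q_0+h(q)$. The multimap $h$ has convex values and a suitably closed graph, and is dominated by $C(1+\int\|q(t)\|\,d\mu(t))$ for a finite measure $\mu$ on $(0,a]$. It need not be bounded, compact or small. We prove that all such systems, on all bounded $\CC^2$ domains and from all open control regions, are approximately controllable if and only if
\[
t\longmapsto\int_0^{a/2}\Big(\frac1s\log^+\frac1{\mu((t,t+s])}\Big)^{1/2}ds
\]
is unbounded near $t=0$. The same condition characterizes null controllability when the subdifferential is bounded pointwise by a multiple of $|q|$. For the condition $q(0)=q_0+\int_0^ak(t)q(t)\,dt$, with $k$ continuous and $|k|$ nondecreasing, the threshold is sharp on every domain and for every control region that is not dense. In particular, with the mean value condition and a suitable smooth potential $V(t,x)$, the linear heat equation is uniquely solvable but not approximately controllable.
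\end{abstract}

\keywords{Approximate controllability, null controllability, hemivariational inequalities, nonlocal conditions, unique continuation}
\maketitle

\section{Introduction}

\subsection{Literature survey}
Hemivariational inequalities describe constitutive laws that derive from nonsmooth and nonconvex energies. Their evolution versions are usually studied as differential inclusions involving the Clarke subdifferential \cite{Cl,MOS}. In many diffusion models the initial state is tied to later states, for instance by
\begin{equation}\label{classical}
q(0)=q_0+\sum_{i=1}^mc_iq(t_i)\qquad\text{or}\qquad q(0)=q_0+\int_0^ak(t)q(t)\,dt .
\end{equation}
Nonlocal conditions of this kind were studied by Byszewski \cite{By} and Deng \cite{De}.

For the Cauchy problem, controllability is well understood. The heat equation with a globally Lipschitz nonlinearity is approximately controllable from any open set in any time, by Fabre, Puel and Zuazua \cite{FPZ}. It is null controllable when the nonlinearity vanishes at zero, by Fursikov and Imanuvilov \cite{FI}.

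Approximate controllability under nonlocal conditions was studied by Mahmudov \cite{Ma} and by Pinaud and Henr\'iquez \cite{PH}, among others. Our starting point is the recent work of Jindal, Arora and Mohan \cite{JAM}. They treat neutral integro-differential hemivariational inequalities in Banach spaces with a condition $q(0)\in q_0+h(q)$. Their controllability theorems require $h$ to be either bounded on the whole trajectory space or a contraction, and the results for bounded $h$ also use a bound on quotients of Gramians. Thus the nonlocal term is handled as a perturbation. The conditions \eqref{classical} are unbounded, and in general they are not small. They are covered by the exact controllability results of \cite{MRT}, but the heat equation with a localized control is not exactly controllable.

The obstacle is that a nonlocal term which is not small changes the adjoint equation, so that the usual unique continuation theorems no longer apply. A similar obstacle is known for terms that are nonlocal in space. There it has been overcome for analytic kernels \cite{FLZ} and for kernels that decay exponentially in time \cite{BH}.

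This leaves a basic question: \emph{on which times may the initial state depend, and how strongly, without loss of controllability?} We answer it for the heat equation.

\subsection{The model problem}
Let $\Omega\subset\R^d$ be a bounded connected open set of class $\CC^2$, and let $\omega\subset\Omega$ be nonempty and open. Put $I=[0,a]$ and $\V=\LL^2(\Omega)$, and let $\Delta$ be the Dirichlet Laplacian. We consider the hemivariational inequality
\[
\langle -q'(t)+\Delta q(t)+\one_\omega u(t),v\rangle+\F^0(t,q(t);v)\ge0\quad\text{for all }v\in H^1_0(\Omega),
\]
with a nonlocal initial condition. Here $\F^0$ is the Clarke directional derivative and $u\in\LL^2(I,\V)$. As in \cite{JAM}, its solutions are understood as mild solutions of the inclusion
\begin{equation}\label{P}
\begin{cases}
q'(t)\in\Delta q(t)+\partial\F(t,q(t))+\one_\omega u(t),\quad t\in I,\\
q(0)\in q_0+h(q).
\end{cases}
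\end{equation}
The hypotheses \textit{(F1)}--\textit{(F2)} and \textit{(H1)}--\textit{(H2)} are stated in Section \ref{sec2}. They allow $\partial\F$ to grow linearly in the pointwise sense, and $h(q)$ to grow like $\int\|q(t)\|\,d\mu(t)$, where $\mu$ is a finite nonnegative Borel measure on $(0,a]$. Define
\begin{equation}\label{D}
D_\mu(t)=\int_0^{a/2}\Big(\frac1s\log^+\frac1{\mu((t,t+s])}\Big)^{1/2}ds\in[0,\infty],\qquad 0\le t\le a/2,
\end{equation}
and consider the following condition:
\begin{itemize}
\item[\textit{(Q)}] $\sup_{0\le t\le\eta}D_\mu(t)=\infty$ for every $\eta\in(0,a/2]$.
\end{itemize}
Our main results are the following.
\begin{enumerate}
\item Under the above hypotheses and \textit{(Q)}, the system \eqref{P} is approximately controllable. It is also null controllable if $\partial\F$ is bounded pointwise by a multiple of $|q|$ (Theorem \ref{main}).
\item Condition \textit{(Q)} is necessary for either conclusion to hold for all $\Omega$, $\omega$, $\F$ and $h$. If it fails and $\Omega\setminus\overline\omega$ contains a sufficiently large ball, then for $\F=0$, some admissible linear $h$ and some $q_0$, no control yields a solution (Theorem \ref{nec}).
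\item Let $h(q)=\int_0^akq\,dt$, with $k$ continuous and $|k|$ nondecreasing, and let $\omega$ not be dense in $\Omega$. Then \eqref{P} is approximately controllable for every admissible $\F$ if and only if
\begin{equation}\label{Qk}
\int_0^a\Big(\frac1t\log^+\frac1{|k(t)|}\Big)^{1/2}dt=\infty .
\end{equation}
When \eqref{Qk} fails, the counterexample is a uniquely solvable linear problem whose potential is smooth if $k$ is (Theorem \ref{scalar} and Corollary \ref{iffk}).
\end{enumerate}
We work in $\LL^2(\Omega)$ and without memory kernels, so these results do not contain those of \cite{JAM} for integro-differential equations.

\subsection{Novelties, difficulties and approaches}
\begin{itemize}
\item[(1)] The nonlocal condition adds to the adjoint equation a source $F\mu$ about which only a norm bound is known. We show that under \textit{(Q)} the adjoint state at time $0$ behaves like a quasi-analytic function of $x$. We iterate a three-ball inequality over infinitely many time scales, and $D_\mu$ measures the total distance over which smallness propagates. The inequality rests on logarithmic convexity with Gaussian weights, as in \cite{AN,Po,EFV,PW}.
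\item[(2)] We make no nonresonance assumption, so \eqref{P} may have no solution for a given control. The control must therefore restore solvability as well as steer the state. We linearize as in \cite{FPZ} and choose state and control together by a continuous selection. The fixed point is taken on the set of coefficients, which keeps the values convex. This adapts the idea in \cite{JAM} of working with selections instead of trajectories.
\item[(3)] The counterexamples are adjoint solutions with compact support in space. They are built from infinitely many truncated heat kernels, in analogy with the classical constructions of non-quasi-analytic functions \cite{In}. The same construction gives nonuniqueness for an inverse source problem with final time data (Example \ref{inverse}).
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec2} contains the hypotheses and the known results that we use. Section \ref{sec3} proves unique continuation, and Section \ref{sec4} deduces controllability. Section \ref{sec5} proves the converse statements. Examples are given in Section \ref{sec6}.

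\section{Preliminaries}\label{sec2}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\LL^2(\Omega)$ or $\LL^2(\R^d)$, and $\|\cdot\|_A$ for the norm of $\LL^2(A)$. Open balls are denoted by $B_r(x)$, with $B_r=B_r(0)$. The Dirichlet heat semigroup is $\mathscr R(t)$, and
\[
G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad \cP=-\partial_t-\Delta .
\]
For $q_n,q\in\CC(I,\V)$, the notation $q_n\rightsquigarrow q$ means that $(q_n)$ is bounded and converges to $q$ uniformly on compact subsets of $(0,a]$.

\subsection{Hypotheses and mild solutions}
We impose the following conditions on $\F:I\times\V\to\R$ and $h:\CC(I,\V)\multimap\V$.
\begin{itemize}
\item[\textit{(F1)}] $\F$ is measurable in the first variable and locally Lipschitz in the second.
\item[\textit{(F2)}] There are $L\ge0$ and $\gamma\in\LL^2(I)$ such that $\|(|f|-L|v|)^+\|\le\gamma(t)$ for a.e.\ $t$, all $v\in\V$ and all $f\in\partial\F(t,v)$.
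\item[\textit{(H1)}] The values of $h$ are nonempty and convex. If $q_n\rightsquigarrow q$, $z_n\in h(q_n)$ and $z_n\rightharpoonup z$, then $z\in h(q)$.
\item[\textit{(H2)}] There is $C_h>0$ such that $\|z\|\le C_h\big(1+\int\|q(t)\|\,d\mu(t)\big)$ for all $q$ and all $z\in h(q)$.
\end{itemize}
Condition \textit{(F2)} holds for $\F(t,v)=\int_\Omega j(t,x,v(x))\,dx$ when $|\partial j(t,x,r)|\le C+L|r|$, by \cite[Theorem 2.7.5]{Cl}. It also holds when $\F(t,\cdot)$ is Lipschitz on $\V$ with constant $\gamma(t)$.

Let $S_{\partial\F}(q)$ be the set of $f\in\LL^2(I,\V)$ with $f(t)\in\partial\F(t,q(t))$ a.e. Put $\Y=\V\times\LL^2(I,\V)$ and
\[
\cS(z,f)(t)=\mathscr R(t)z+\int_0^t\mathscr R(t-s)f(s)\,ds,\qquad (z,f)\in\Y .
\]
\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $q=\cS(z,f+\one_\omega u)$ with $z\in q_0+h(q)$ and $f\in S_{\partial\F}(q)$. The system is \emph{approximately controllable} if, for all $q_0,\tilde q\in\V$ and $\varepsilon>0$, there are a control and a mild solution with $\|q(a)-\tilde q\|\le\varepsilon$. It is \emph{null controllable} if, for every $q_0$, there are a control and a mild solution with $q(a)=0$.
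\end{definition}

The next lemma is standard. Part (a) follows from the compactness of $\mathscr R(t)$ for $t>0$. For part (b), see \cite[Proposition 3.44 and Lemma 5.3]{MOS} and the convergence theorem in \cite[Section 1.4]{AC}.
\begin{lemma}\label{standard}
\textup{(a)} If $y_n\rightharpoonup y$ in $\Y$, then $\cS y_n\rightsquigarrow\cS y$.

\textup{(b)} Under (F1)--(F2), the set $S_{\partial\F}(q)$ is nonempty and convex for every $q\in\CC(I,\V)$. If $q_n\rightsquigarrow q$, $f_n\in S_{\partial\F}(q_n)$ and $f_n\rightharpoonup f$ in $\LL^2(I,\V)$, then $f\in S_{\partial\F}(q)$.
\end{lemma}

\begin{theorem}[\cite{Mi,Gl}]\label{tools}
\textup{(a)} A lower semicontinuous multimap from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.

\textup{(b)} Let $\Sigma$ be a nonempty compact convex subset of a Hausdorff locally convex space. A multimap $\Sigma\multimap\Sigma$ with closed graph and nonempty convex values has a fixed point.
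\end{theorem}

\subsection{The adjoint equation}
Let $V\in\LL^\infty(I\times\Omega)$ with $\|V\|_\infty\le L$, let $F\in\LL^\infty(\mu;\V)$, and let $0<b\le a$. A solution on $[0,b]$ of
\begin{equation}\label{adj}
\cP\phi=V\phi+F\mu
\end{equation}
is a bounded measurable function $\phi:[0,b]\to\V$ such that, for all $t\in[0,b]$,
\begin{equation}\label{duh}
\phi(t)=\mathscr R(b-t)\phi(b)+\int_t^b\mathscr R(s-t)V(s)\phi(s)\,ds+\int_{(t,b]}\mathscr R(s-t)F(s)\,d\mu(s).
\end{equation}
Such a function is right continuous. If $U(t,s)$, $t\le s$, is the evolution operator of $\cP\phi=V\phi$, then \eqref{duh} is equivalent to
\[
\phi(t)=U(t,b)\phi(b)+\int_{(t,b]}U(t,s)F(s)\,d\mu(s).
\]
For $b=a$ and any mild solution of $q'=\Delta q+Vq+f$, Fubini's theorem gives
\begin{equation}\label{dual}
\langle q(a),\phi(a)\rangle+\int\langle q,F\rangle\,d\mu=\langle q(0),\phi(0)\rangle+\int_0^a\langle f,\phi\rangle\,dt .
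\end{equation}

We use the same notions on $\R^d$, with $\mathscr R(t)$ replaced by convolution with $G_t$. If $\phi$ and $F$ are supported in a fixed compact subset of $\Omega$, then a solution on $\R^d$ is also a solution on $\Omega$. This is seen by testing with Dirichlet eigenfunctions multiplied by a cutoff. In both settings,
\begin{equation}\label{gauss}
|U(t,s)v|\le e^{L(s-t)}G_{s-t}*|v|,\qquad \int_{|x|>\rho}G_s\,dx\le2^{d/2}e^{-\rho^2/8s}.
\end{equation}

\begin{theorem}[\cite{FI,FZ}]\label{FIobs}
There is $C=C(\Omega,\omega,a,L)$ such that every solution of $\cP\varphi=V\varphi$ on $[0,a]$, with $\|V\|_\infty\le L$, satisfies $\|\varphi(a/2)\|\le C\|\varphi\|_{I\times\omega}$.
\end{theorem}

\subsection{A second formula for $D_\mu$}
For $\ell>0$, put
\[
\tau_\mu(t,\ell)=\sup\{s\in[0,a/2]:\mu((t,t+s])<e^{-\ell}\}.
\]
This is nonincreasing in $\ell$. Since $(\log^+(1/m))^{1/2}=\int_0^\infty\one_{\{m<e^{-\ell}\}}\frac{d\ell}{2\sqrt\ell}$, Fubini's theorem yields
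\begin{equation}\label{cake}
D_\mu(t)=\int_0^\infty\sqrt{\tau_\mu(t,\ell)/\ell}\;d\ell .
\end{equation}

\section{Unique Continuation for the Adjoint Equation}\label{sec3}
We first show that free evolution during a time $\tau$ carries smallness of order $e^{-\ell}$ over a distance $\sqrt{\ell\tau}$. The price is a fixed factor in the exponent.

\begin{lemma}\label{three}
There are constants $\kappa\ge2$ and $C$, depending only on $d$, with the following property. Let $L\tau\le1/2$, $\ell\ge1$ and $w=\sqrt{\ell\tau}\le r/2$. Let $\cP v=Vv$ on $[0,\tau]\times\R^d$, with $\|V\|_\infty\le L$ and $\|v(\tau)\|\le1$. Then
\[
\|v(0)\|_{B_r}\le e^{-\kappa\ell}\quad\Longrightarrow\quad\|v(0)\|_{B_{r+w}}\le Ce^{-2\ell}.
\]
\end{lemma}

\begin{proof}
\textbf{STEP-I:} \emph{Logarithmic convexity.} Fix $\delta\in(0,1/32]$ and $y\in\R^d$. Put $\sigma=\log(t+\delta\tau)$, which ranges over an interval $[\sigma_0,\sigma_1]$, and put $Y(\sigma,\xi)=v(t,y+e^{\sigma/2}\xi)$. Then
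\[
\partial_\sigma Y=\mathcal HY-e^\sigma VY,\qquad\mathcal H=-\Delta_\xi+\tfrac12\xi\cdot\nabla_\xi .
\]
The operator $\mathcal H$ is self-adjoint in $\LL^2(G_1d\xi)$ and has a basis of Hermite eigenfunctions. We denote the norm of this space by $|\cdot|_*$.

Fix $\lambda\in\R$ and let $N(\sigma)=e^{-\lambda\sigma}|Y(\sigma)|_*$. Integrate the Hermite modes with eigenvalue at most $\lambda$ from $\sigma_0$, and the other modes from $\sigma_1$. This gives
\[
N(\sigma)\le N(\sigma_0)+N(\sigma_1)+\int_{\sigma_0}^{\sigma_1}Le^sN(s)\,ds .
\]
Since $\int_{\sigma_0}^{\sigma_1}Le^sds=L\tau\le1/2$, we get $N\le2N(\sigma_0)+2N(\sigma_1)$. Optimizing in $\lambda$, at the value of $\sigma$ corresponding to $t=\tau/2$, yields
\begin{equation}\label{logc}
|Y(\sigma)|_*\le4|Y(\sigma_0)|_*^{\vartheta}|Y(\sigma_1)|_*^{1-\vartheta},\qquad
\vartheta=\log\frac{1+\delta}{1/2+\delta}\Big/\log\frac{1+\delta}{\delta}.
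\end{equation}
Note that $\vartheta/\delta\to\infty$ as $\delta\to0$. We fix $\delta$ so that $\vartheta/(8\delta)\ge29$, and set $\kappa=1/(16\delta)$.

\smallskip\noindent
\textbf{STEP-II:} \emph{Passage to balls.} We have $|Y(\sigma)|_*^2=\int v(t,x)^2G_{t+\delta\tau}(x-y)\,dx$. Square \eqref{logc}, integrate over $y\in B_{r-w}$ and use H\"older's inequality. The result is
\[
H(\tau/2)\le16H(0)^\vartheta H(\tau)^{1-\vartheta},\qquad H(t)=\int v(t,x)^2\,(G_{t+\delta\tau}*\one_{B_{r-w}})(x)\,dx .
\]
Clearly $H(\tau)\le1$. Splitting the integral at $|x|=r$ and using \eqref{gauss}, we find
\[
H(0)\le e^{-2\kappa\ell}+Ce^{-w^2/(8\delta\tau)}\le Ce^{-\ell/(8\delta)}.
\]
If $x\in B_{r+4w}$, then $B_{r-w}$ contains a ball of radius $w\ge\sqrt\tau$ lying within distance $7w$ of $x$. The weight in $H(\tau/2)$ is therefore at least $ce^{-25\ell}$ on $B_{r+4w}$. Hence $\|v(\tau/2)\|^2_{B_{r+4w}}\le Ce^{-4\ell}$. Finally, \eqref{gauss} gives
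\[
\|v(0)\|_{B_{r+w}}\le C\|v(\tau/2)\|_{B_{r+4w}}+Ce^{-9w^2/(4\tau)}\le Ce^{-2\ell}.\qedhere
\]
\end{proof}

\begin{theorem}\label{UC}
Let $\phi$ solve \eqref{adj} on $[0,b]$. Suppose that $t_m\to0$, that $D_\mu(t_m)\to\infty$, and that $\phi(t_m)=0$ in $\omega$ for every $m$. Then $\phi(0)=0$ in $\Omega$. In particular, if (Q) holds and $\phi=0$ a.e.\ in $(0,b)\times\omega$, then $\phi(0)=0$.
\end{theorem}

\begin{proof}
The second assertion follows from the first by right continuity. To prove the first, normalize so that $\sup_t\|\phi(t)\|\le1$ and $\|F\|_\infty\le1$. Fix $x_0\in\omega$ and $x_1\in\Omega$, and join them by a polygonal path in $\Omega$ of length $S$. Choose $r>0$ such that $B_r(x_0)\subset\omega$ and $B_{4r}(x)\subset\Omega$ for all $x$ on the path. Below, $x$ is any point of the path and $0\le t\le b/2$. The constants do not depend on $x$ or $t$.

\smallskip\noindent
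\textbf{STEP-I:} \emph{Comparison with a free solution.} Let $0<\tau\le b/2$ and $\varphi(s)=U(s,t+\tau)\phi(t+\tau)$. Then $\|\phi(t)-\varphi(t)\|\le C\mu((t,t+\tau])$. Let $v$ solve $\cP v=Vv$ on $[t,t+\tau]\times\R^d$ with final value $\phi(t+\tau)$, where $V$ and $\phi$ are extended by zero.

Take $\chi\in\CC_c^\infty(B_{4r}(x))$ equal to $1$ on $B_{3r}(x)$. The function $v-\chi\varphi$ has final value $(1-\chi)\phi(t+\tau)$ and source $[\Delta,\chi]\varphi$. Both vanish in $B_{3r}(x)$. By the energy estimate, they are bounded in $\LL^2$ and in $\LL^1(t,t+\tau;\LL^2)$, respectively. So \eqref{gauss} gives
\begin{equation}\label{compare}
\|\phi(t)-v(t)\|_{B_{2r}(x)}\le C\big(\mu((t,t+\tau])+e^{-r^2/8\tau}\big).
\end{equation}

\smallskip\noindent
\textbf{STEP-II:} \emph{One step of propagation.} Put
\[
K=\kappa+1,\qquad w_0=\frac r{\sqrt{8K}},\qquad \rho_n(t)=\sqrt{\tfrac12K^n\tau_\mu(t,K^{n+1})}.
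\]
We claim that there is $n_0$ such that, for $n\ge n_0$ and $|x'-x|\le\min\{\rho_n(t),w_0\}$,
\begin{equation}\label{step}
\|\phi(t)\|_{B_r(x)}\le e^{-K^{n+1}}\quad\Longrightarrow\quad\|\phi(t)\|_{B_r(x')}\le e^{-K^n}.
\end{equation}
Let $\ell=K^n$, $w=\min\{\rho_n(t),w_0\}$ and $\tau=w^2/\ell$. We may assume $w>0$. For large $n$ we have $L\tau\le1/2$ and $\tau\le b/2$. Moreover $\tau<\tau_\mu(t,K\ell)$ and $r^2/8\tau\ge K\ell$, so the right side of \eqref{compare} is at most $Ce^{-K\ell}$. The hypothesis of \eqref{step} thus gives $\|v(t)\|_{B_r(x)}\le Ce^{-K\ell}\le e^{-\kappa\ell}$ for large $n$. Lemma \ref{three} and \eqref{compare} then yield $\|\phi(t)\|_{B_{r+w}(x)}\le Ce^{-2\ell}\le e^{-\ell}$. This proves \eqref{step}.

\smallskip\noindent
\textbf{STEP-III:} \emph{The steps cover the path.} Fix $N\ge n_0$. By \eqref{cake} and the monotonicity of $\tau_\mu$,
\[
D_\mu(t)\le C_N+C\sum_{n\ge N}\rho_n(t),\qquad\rho_{n+1}\le\sqrt K\rho_n,\qquad\rho_N\le\sqrt{aK^N}.
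\]
Suppose that $\sum_{n\ge N}\min\{\rho_n(t),w_0\}\le S$. Then at most $S/w_0$ of these numbers $\rho_n(t)$ exceed $w_0$. Each of them is at most $K^{S/(2w_0)}\max\{w_0,\sqrt{aK^N}\}$. Thus $D_\mu(t)$ is bounded by a constant independent of $t$.

Consequently, for every large $m$ there is $N'$ with $\sum_{n=N}^{N'}\min\{\rho_n(t_m),w_0\}>S$. Start from $\|\phi(t_m)\|_{B_r(x_0)}=0$ and apply \eqref{step} along the path, for $n=N',N'-1,\dots,N$. We obtain $\|\phi(t_m)\|_{B_r(x_1)}\le e^{-K^N}$. Letting first $m\to\infty$ and then $N\to\infty$ shows that $\phi(0)=0$ in $B_r(x_1)$. Since $x_1$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}\label{onetime}
With $\mu=0$ and a translation in time, we recover a known fact (cf.\ \cite{Lin,Po,EFV}). If $\cP\phi=V\phi$ on $[0,b]$ and $\phi(t)$ vanishes on a nonempty open set for some $t<b$, then $\phi(t)=0$.
\end{remark}

\begin{corollary}\label{obs}
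Assume (Q). For all $L\ge0$ and $\varepsilon>0$ there is $C$ such that every solution of \eqref{adj} on $[0,a]$, with $\|V\|_\infty\le L$, satisfies
\[
\|\phi(0)\|\le\varepsilon\|F\|_{\LL^\infty(\mu;\V)}+C\|\phi\|_{I\times\omega}.
\]
\end{corollary}

\begin{proof}
Otherwise there are solutions $\phi_n$, with potentials $V_n$ and sources $F_n$, such that $\|\phi_n(0)\|=1$, $\|F_n\|_\infty\le1/\varepsilon$ and $\|\phi_n\|_{I\times\omega}\to0$. The solutions with the same $V_n$, $F_n$ and zero final value are uniformly bounded. Applying Theorem \ref{FIobs} to the differences shows that $(\phi_n)$ is uniformly bounded on $[0,b]$, where $b=a/2$.

Pass to a subsequence along which $V_n\to V$ and $F_n\to F$ weakly$^*$, and along which $\phi_n(b)$ and $V_n\phi_n|_{[0,b]}$ converge weakly in $\LL^2$. For each $t<b$, the three terms in \eqref{duh} are compact operators applied to these sequences. Hence $\phi_n(t)\to\phi(t)$ strongly, and the weak limit of $V_n\phi_n$ is $V\phi$. So $\phi$ solves \eqref{adj} on $[0,b]$, vanishes in $(0,b)\times\omega$, and has $\|\phi(0)\|=1$. This contradicts Theorem \ref{UC}.
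\end{proof}

\section{Approximate and Null Controllability of the System}\label{sec4}
Fix $q_0$. Put $\X=\LL^2(dt+\mu+\delta_a;\V)$, $\mathbb U=\LL^2(I,\V)$ and $\mathcal Bu=(0,\one_\omega u)\in\Y$. The evaluation $e_aq=q(a)$ is bounded on $\X$. By Lemma \ref{standard}(a) and dominated convergence, $\cS:\Y\to\X$ is compact.

Let $\Sigma$ be the set of pairs $\theta=(M,c)\in\mathcal L(\X,\Y)\times\Y$ of the form $Mq=(\mathcal Kq,Vq)$ and $c=(z_0,f_0)$, where
\[
\|\mathcal Kq\|\le C_h\int\|q\|\,d\mu,\quad\|V\|_\infty\le L,\quad\|z_0\|\le\|q_0\|+C_h,\quad\|f_0\|_{\LL^2(I,\V)}\le\|\gamma\|_{\LL^2(I)}.
\]
We use the weak operator topology for $M$ and the weak topology for $c$. Then $\Sigma$ is convex, compact and metrizable. Each $\theta\in\Sigma$ defines a linear nonlocal problem
\begin{equation}\label{lin}
\mathcal L_M(q,u):=q-\cS(Mq+\mathcal Bu)=\cS c,\qquad(q,u)\in\X\times\mathbb U .
\end{equation}
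In other words, $q'=\Delta q+Vq+f_0+\one_\omega u$ and $q(0)=z_0+\mathcal Kq$.

\begin{lemma}\label{linear}
Assume (Q), and let $\theta=(M,c)\in\Sigma$.
\begin{itemize}
\item[(a)] There is $C_0$, independent of $\theta$, such that every $p\in\X$ equals $\mathcal L_M(q,u)$ for some pair with $\|(q,u)\|\le C_0\|p\|_\X$.
\item[(b)] For all $\tilde q\in\V$ and $\varepsilon>0$, equation \eqref{lin} has a solution with $\|q(a)-\tilde q\|<\varepsilon$.
\item[(c)] If $\gamma=0$, there is $R_0$, independent of $\theta$, such that \eqref{lin} has a solution with $q(a)=0$ and $\|(q,u)\|<R_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The dual of $\LL^1(\mu;\V)$ is $\LL^\infty(\mu;\V)$. So for each $g\in\V$ there is $F_g$ with
\[
\langle\mathcal Kq,g\rangle=\int\langle q,F_g\rangle\,d\mu\quad(q\in\X),\qquad\|F_g\|_\infty\le C_h\|g\|.
\]

\noindent
\textbf{STEP-I:} \emph{If $\xi=M^*\cS^*\xi+e_a^*\phi_a$ and $\mathcal B^*\cS^*\xi=0$, then $\xi=0$ and $\phi_a=0$.} Write $\cS^*\xi=(g,\phi)$. For $(z,f)\in\Y$ and $q=\cS(z,f)$, the first equation gives
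\[
\langle z,g\rangle+\int_0^a\langle f,\phi\rangle\,dt=\int\langle q,F_g\rangle\,d\mu+\int_0^a\langle q,V\phi\rangle\,dt+\langle q(a),\phi_a\rangle .
\]
By Fubini's theorem, $\phi$ has a representative that solves \eqref{adj} with $F=F_g$ and $\phi(a)=\phi_a$, and $g=\phi(0)$. The second equation says that $\phi=0$ in $I\times\omega$. Theorem \ref{UC} gives $g=0$, hence $F_g=0$. By Remark \ref{onetime}, $\phi(t)=0$ for $t<a$. Therefore $\phi_a=0$ and $\xi=0$.

\smallskip\noindent
\textbf{STEP-II:} \emph{Proof of (a) and (b).} Assertion (a) is equivalent to the uniform bound $\|\xi\|\le C_0\|\mathcal L_M^*\xi\|$. Suppose that it fails. Then there are $M_n\to M$ and unit vectors $\xi_n\rightharpoonup\xi$ with
\[
\xi_n-M_n^*\cS^*\xi_n\to0,\qquad\mathcal B^*\cS^*\xi_n\to0 .
\]
Since $\cS^*\xi_n\to\cS^*\xi$ strongly, we have $M_n^*\cS^*\xi_n\rightharpoonup M^*\cS^*\xi$. Step I gives $\xi=0$. Then $\cS^*\xi_n\to0$, and so $\xi_n\to0$, a contradiction.

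Step I also says that $(q,u)\mapsto(\mathcal L_M(q,u),q(a))$ has dense range in $\X\times\V$. To get (b), approximate $(\cS c,\tilde q)$ and remove the error in the first component by (a).

\smallskip\noindent
\textbf{STEP-III:} \emph{Proof of (c).} For $(z,u)\in\V\times\mathbb U$, let $q$ solve $q'=\Delta q+Vq+\one_\omega u$ with $q(0)=z$. Put $\mathcal T(z,u)=(z-\mathcal Kq,q(a))$. By \eqref{dual},
\[
\mathcal T^*(g,-\phi_a)=(g-\phi(0),-\one_\omega\phi),
\]
where $\phi$ solves \eqref{adj} with $F=F_g$ and $\phi(a)=\phi_a$. Corollary \ref{obs} with $\varepsilon=1/(2C_h)$ gives
\[
\|g\|\le\|g-\phi(0)\|+\tfrac12\|g\|+C\|\phi\|_{I\times\omega}.
\]
Thus $\|g\|\le C'\|\mathcal T^*(g,-\phi_a)\|$, with $C'$ independent of $\theta$. By the Hahn--Banach theorem, $(z_0,0)=\mathcal T(z,u)$ for some pair of norm at most $C'\|z_0\|$. Since $f_0=0$ when $\gamma=0$, this proves (c).
\end{proof}

\begin{theorem}\label{main}
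Assume (F1)--(F2), (H1)--(H2) and (Q). Then the system \eqref{P} is approximately controllable. If (F2) holds with $\gamma=0$, it is also null controllable.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. For the first assertion, let $\tilde q$ be arbitrary and $R=\infty$. For the second, let $\tilde q=0$ and $R=R_0$.

\smallskip\noindent
\textbf{STEP-I:} \emph{A continuous choice of state and control.} Let $\mathcal A(\theta)$ be the set of solutions of \eqref{lin} with $\|q(a)-\tilde q\|\le\varepsilon$ and $\|(q,u)\|\le R$. It is closed and convex. By Lemma \ref{linear}, it contains a point at which both inequalities are strict. By convexity, such points are dense in it.

Let $(q,u)$ be such a point, and let $\theta_n\to\theta$. Since $\cS$ is compact,
\[
\mathcal L_{M_n}(q,u)-\cS c_n=\cS\big((M-M_n)q+c-c_n\big)\to0\quad\text{in }\X .
\]
By Lemma \ref{linear}(a), we can correct $(q,u)$ to points of $\mathcal A(\theta_n)$, for large $n$, which converge to $(q,u)$. Thus $\mathcal A$ is lower semicontinuous. Theorem \ref{tools}(a) gives a continuous selection $\theta\mapsto(q_\theta,u_\theta)$.

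We identify $q_\theta$ with the continuous function $\cS(Mq_\theta+c+\mathcal Bu_\theta)$. The argument of $\cS$ depends weakly continuously on $\theta$. Hence $\theta_n\to\theta$ implies $q_{\theta_n}\rightsquigarrow q_\theta$.

\smallskip\noindent
\textbf{STEP-II:} \emph{Construction of the multimap $\Upsilon:\Sigma\multimap\Sigma$.} Define
\[
\Upsilon(\theta)=\big\{(M',c')\in\Sigma:\ M'q_\theta+c'\in(q_0+h(q_\theta))\times S_{\partial\F}(q_\theta)\big\}.
\]
The values are convex. To see that they are nonempty, write $q=q_\theta$, and take $z\in h(q)$ and $f\in S_{\partial\F}(q)$.

By \textit{(H2)}, $z=z_1+z_2$ with $\|z_1\|\le C_h$ and $\|z_2\|\le C_h\int\|q\|\,d\mu$. The Hahn--Banach theorem in $\LL^1(\mu;\V)$ gives an admissible $\mathcal K$, of rank at most one, with $\mathcal Kq=z_2$. Let $V$ be $f/q$ truncated to $[-L,L]$, with $V=0$ where $q=0$. Then $|f-Vq|=(|f|-L|q|)^+$. By \textit{(F2)}, these $\mathcal K$ and $V$, together with $c'=(q_0+z_1,f-Vq)$, give an element of $\Upsilon(\theta)$.

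\smallskip\noindent
\textbf{STEP-III:} \emph{Existence of a fixed point.} Let $\theta_n\to\theta$, and let $(M_n',c_n')\in\Upsilon(\theta_n)$ converge to $(M',c')$. Since $q_{\theta_n}\to q_\theta$ in $\X$, we have $M_n'q_{\theta_n}+c_n'\rightharpoonup M'q_\theta+c'$. By \textit{(H1)} and Lemma \ref{standard}(b), $(M',c')\in\Upsilon(\theta)$. So $\Upsilon$ has closed graph, and Theorem \ref{tools}(b) gives $\theta\in\Upsilon(\theta)$. For this $\theta$, the function $q_\theta$ is a mild solution of \eqref{P} with control $u_\theta$, and $\|q_\theta(a)-\tilde q\|\le\varepsilon$.

\smallskip\noindent
\textbf{STEP-IV:} \emph{Null controllability.} In this case the pairs just obtained are bounded by $R_0$, independently of $\varepsilon$. The corresponding elements $Mq_\theta+c$ are therefore bounded in $\Y$. Let $\varepsilon\to0$ along a sequence for which these elements and the controls converge weakly. By Lemma \ref{standard} and \textit{(H1)}, the states converge to a mild solution with $q(a)=0$.
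\end{proof}

\section{Necessity of the Condition}\label{sec5}

\subsection{Arbitrary measures}
\begin{theorem}\label{nec}
Suppose that (Q) fails. Then there is $R>0$, depending on $\mu$ and $d$, with the following property. If $\Omega\setminus\overline\omega$ contains a closed ball of radius $R$, there are $q_0\in\V$ and a linear map $h$ of rank one, satisfying (H1)--(H2), such that \eqref{P} with $\F=0$ has no mild solution for any control.
\end{theorem}

\begin{proof}
Choose $\eta\le\min\{1,a/2\}$ and $D<\infty$ with $D_\mu\le D$ on $[0,\eta]$. Put $\epsilon_n=e^{-2^n}$. We construct on $\R^d$ a solution of $\cP\phi=F\mu$ that is supported in a fixed ball and has $\phi(0)\ne0$.

\smallskip\noindent
\textbf{STEP-I:} \emph{Truncated kernels.} Fix $\chi\in\CC_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. For a constant $A\ge1$, for $n\ge1$ and $s>0$, put
\[
w_n(s)=A(2^ns+2^{-n})^{1/2},\qquad Z_n(s,x)=\chi(x/w_n(s))G_s(x),\qquad J_n=(\partial_s-\Delta)Z_n .
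\]
The function $J_n(s)$ is supported in $w_n\le|x|\le2w_n$. Since $w_n'/w_n\le4^n$ and $w_n^{-2}\le2^n$, we have $|J_n|\le C4^n(1+w_n^2/s)G_s$. Also $w_n^2/s\ge A^22^n$. By \eqref{gauss}, we can fix $A=A(d)$ so that
\begin{equation}\label{J}
\|J_n(s)\|_{\LL^1}\le C4^n\exp(-A^22^n/16)\le\epsilon_n^2\qquad(n\ge1,\ s>0).
\end{equation}

\smallskip\noindent
\textbf{STEP-II:} \emph{Transfer of the errors to $\mu$.} Take $0\ne\zeta\in\CC_c^\infty(B_1)$ with $\|\zeta\|+\|\Delta\zeta\|\le1$. For a large integer $N$, put $\phi^0(t)=\epsilon_N^2(\eta-t)^+\zeta$ and $E_N=\cP\phi^0$. Then $\sup_t\|E_N(t)\|\le\epsilon_N^2$.

For $t\le s$, let $p_n(t,s)=\big(1-\mu((t,s])/\epsilon_n\big)^+$. This function is right continuous and nondecreasing in $t$. Its Stieltjes measure is $\pi_n(t,s)\,d\mu(t)$, with $0\le\pi_n\le1/\epsilon_n$. For $n\ge N$ and $t\le\eta$, define recursively
\begin{align*}
\psi_n(t)&=\int_t^\eta p_n(t,s)\,Z_n(s-t)*E_n(s)\,ds,\\
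F_n(t)&=\int_t^\eta\pi_n(t,s)\,Z_n(s-t)*E_n(s)\,ds,\\
E_{n+1}(t)&=-\int_t^\eta p_n(t,s)\,J_n(s-t)*E_n(s)\,ds,
\end{align*}
and extend these functions by zero for $t>\eta$.

For fixed $s$, the function $t\mapsto Z_n(s-t)*E_n(s)$ has final value $E_n(s)$ and source $J_n(s-t)*E_n(s)$. Multiply it by $p_n(t,s)$, apply the product rule, and integrate in $s$. This gives, in the sense of \eqref{duh},
\[
\cP\psi_n=E_n-E_{n+1}-F_n\mu .
\]
By \eqref{J} and induction, $\|E_n(t)\|\le\epsilon_n^2$. Hence $\|\psi_n(t)\|\le\epsilon_n^2$ and $\|F_n(t)\|\le\epsilon_n$. The series
\[
\phi=\phi^0-\sum_{n\ge N}\psi_n,\qquad F=\sum_{n\ge N}F_n
\]
therefore converge uniformly, and $\cP\phi=F\mu$ with $\phi(a)=0$.

Since $p_n(0,s)=0$ for $s>\tau_\mu(0,2^n)$, we have $\|\psi_n(0)\|\le\epsilon_n^2\tau_\mu(0,2^n)$. By \eqref{cake}, $\tau_\mu(0,2^n)\to0$. As $\|\phi^0(0)\|=\epsilon_N^2\eta\|\zeta\|$, we get $g:=\phi(0)\ne0$ for large $N$.

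\smallskip\noindent
\textbf{STEP-III:} \emph{The supports are bounded.} By induction, $\psi_n(t)$, $F_n(t)$ and $E_{n+1}(t)$ are supported in the closed ball of radius
\[
1+2\sup\sum_{i=N}^nw_i(s_i-s_{i+1}).
\]
The supremum is over the chains $t=s_{n+1}\le s_n\le\dots\le s_N\le\eta$ with $\mu((s_{i+1},s_i])<\epsilon_i$. For such a chain, $\mu((t,s_i])<\sum_{m\ge i}\epsilon_m\le\epsilon_{i-1}$. Hence $s_i-s_{i+1}\le s_i-t\le\tau_\mu(t,2^{i-1})$. By \eqref{cake}, the radius is at most
\[
1+2A\sum_{i\ge1}\Big(\sqrt{2^i\tau_\mu(t,2^{i-1})}+2^{-i/2}\Big)\le C(1+D)=:R .
\]

\smallskip\noindent
\textbf{STEP-IV:} \emph{The nonlocal condition.} After a translation, $\overline{B_R}\subset\Omega\setminus\overline\omega$. Put
\[
h(q)=\frac g{\|g\|^2}\int\langle q,F\rangle\,d\mu,\qquad q_0=g .
\]
Then $h$ satisfies \textit{(H1)}--\textit{(H2)}. For any mild solution, \eqref{dual} gives $\langle q(0),g\rangle=\int\langle q,F\rangle\,d\mu$. The nonlocal condition gives $\langle q(0),g\rangle=\|g\|^2+\int\langle q,F\rangle\,d\mu$. This is a contradiction.
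\end{proof}

Theorems \ref{main} and \ref{nec} together give the announced characterization.

\begin{corollary}\label{iff}
Fix $d\ge1$ and a finite nonnegative Borel measure $\mu$ on $(0,a]$. The following are equivalent.
\begin{itemize}
\item[(i)] The measure $\mu$ satisfies (Q).
\item[(ii)] The system \eqref{P} is approximately controllable for all $\Omega$ and $\omega$, and all $\F$ and $h$ satisfying (F1)--(F2) and (H1)--(H2).
\item[(iii)] The system \eqref{P} is null controllable for all such data with $\gamma=0$.
\end{itemize}
\end{corollary}

\subsection{Scalar weights}
Theorem \ref{nec} needs a large domain and a specially designed $h$, and its obstruction is a lack of solutions. For the integral condition in \eqref{classical}, we now remove all three restrictions. The main ingredient is a nonnegative function that solves the backward heat equation except on a central cylinder and a sequence of thin annuli.

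Put $t_j=4^{-j}$. Let $\ell_j\ge j^2$ be numbers such that $w_j=\sqrt{\ell_jt_j}$ is summable. For a large integer $J$ and $j\ge J$, set
\[
r_J=w_J,\qquad r_{j+1}=r_j+w_j,\qquad r=\lim r_j,\qquad A_j=\{r_{j+1}-w_j/16\le|x|\le r_{j+1}\}.
\]
Note that $r\to0$ as $J\to\infty$. Below, $\partial^\alpha$ is any derivative in $(t,x)$. The positive constants $c$, $C$ and $C_\alpha$ do not depend on $j$.

\begin{lemma}\label{cascade}
For every large $J$ there is a nonnegative $P\in\CC^\infty([0,\infty)\times\R^d)$ with the following properties.
\begin{itemize}
\item[(a)] $P=0$ if $|x|\ge r$ or $t\ge2t_J$, and $g=P(0,\cdot)$ is positive in $B_r$.
\item[(b)] $\cP P=0$ outside $\big([t_J,2t_J]\times\overline{B_{r_J}}\big)\cup\bigcup_{j\ge J}\big([t_{j+1},2t_j]\times A_j\big)$.
\item[(c)] For $x\in A_j$ and $t\ge0$,
\[
|\partial^\alpha P(t,x)|\le C_\alpha t_j^{-C_\alpha}g(x),\qquad|\partial^\alpha\cP P(t,x)|\le C_\alpha t_j^{-C_\alpha}e^{-c\ell_j}g(x).
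\]
If moreover $t\ge t_{j+1}$, then $P(t,x)\le Ct_j^{-C}e^{-c\ell_j}g(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $J$ so large that $r\le1$ and $\sum_{j\ge J}512d/j^2\le1/2$, and that $16t_j\le\min\{w_j,w_{j+1}\}$ for $j\ge J$. Write $\cP^{-1}f(t)=\int_t^\infty G_{s-t}*f(s)\,ds$.

\smallskip\noindent
\textbf{STEP-I:} \emph{A cascade of free solutions.} Let $\chi_j$ be a radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le r_{j+1}-w_j/16$ and to $0$ for $|x|\ge r_{j+1}$. Let $\theta_j$ be smooth and nondecreasing, equal to $0$ for $t\le t_{j+1}$ and to $1$ for $t\ge2t_{j+1}$. We obtain both by rescaling fixed profiles, so their derivatives are bounded by $C_\alpha t_j^{-C_\alpha}$.

Choose a smooth $\Gamma_J\ge0$, not identically zero, supported in $[t_J,2t_J]\times\overline{B_{r_J}}$. Define recursively
\[
Q_j=\cP^{-1}\Gamma_j,\qquad\Gamma_{j+1}=\theta_j'\chi_jQ_j,\qquad P_j=\theta_j\chi_jQ_j,\qquad E_j=\theta_j[\Delta,\chi_j]Q_j .
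\]
Each $\Gamma_j$ is nonnegative, nonzero and supported in $[t_j,2t_j]\times\overline{B_{r_j}}$. Each $E_j$ is supported in $[t_{j+1},2t_j]\times A_j$. Since $\theta_j\chi_j=1$ on the support of $\Gamma_j$,
\begin{equation}\label{tele}
\cP P_j=\Gamma_j-\Gamma_{j+1}-E_j .
\end{equation}
Moreover $Q_{j+1}\le\cP^{-1}(\theta_j'Q_j)=(1-\theta_j)Q_j$, so that
\begin{equation}\label{mono}
P_j+Q_{j+1}\le Q_j .
\end{equation}
In particular, the positive functions $g_j=Q_j(0,\cdot)$ decrease with $j$.

\smallskip\noindent
\textbf{STEP-II:} \emph{Upper bounds near $A_j$.} Let $x\in A_j$, $|x'-x|\le t_j$, $|y|\le r_j$ and $\sigma\in[t_j,2t_j]$. Put $\xi=x'-y$. Then $|\xi|\ge\frac78w_j$, and so $|\xi|^2/\sigma\ge\ell_j/3\ge2d$. It follows that $s\mapsto G_s(\xi)$ increases on $(0,\sigma]$. Also $G_\sigma(\xi)\le CG_\sigma(x-y)$, because $|x-y|\le2$. Therefore
\begin{equation}\label{up1}
Q_j(t,x')\le Cg_j(x)\qquad(t\ge0).
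\end{equation}
If $t_{j+1}\le t<\sigma$, then $s=\sigma-t\le\frac78\sigma$. Hence
\[
|\partial^\alpha G_s(\xi)|\le C_\alpha t_j^{-C_\alpha}\exp\Big(-\frac{15}{16}\,\frac{|\xi|^2}{4s}\Big)\le C_\alpha t_j^{-C_\alpha}e^{-|\xi|^2/(56\sigma)}G_\sigma(\xi).
\]
Integrating against $\Gamma_j(\sigma,y)$, we obtain
\begin{equation}\label{up2}
|\partial^\alpha Q_j(t,x')|+|\partial^\alpha E_j(t,x')|\le C_\alpha t_j^{-C_\alpha}e^{-c\ell_j}g_j(x)\qquad(t\ge t_{j+1}).
\end{equation}

Since $\ell_j\ge j^2$, the series $E=\sum_jE_j$ converges with all its derivatives. Put $P=\cP^{-1}(\Gamma_J-E)$. This function is smooth and satisfies (b). By \eqref{tele},
\[
\cP^{-1}\Big(\Gamma_J-\sum_{j<n}E_j\Big)=\sum_{j<n}P_j+Q_n .
\]
Thus $P=\sum_jP_j$ for $t>0$, and $g=\lim g_n$. This gives the sign and the support of $P$. By \eqref{mono}, it also gives
\begin{equation}\label{up3}
P(t,x)\le Q_j(t,x)\qquad(t\ge0,\ |x|\ge r_j).
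\end{equation}

\smallskip\noindent
\textbf{STEP-III:} \emph{A lower bound for $g$.} We use the identity
\[
G_s(x-z)G_{\sigma-s}(z-y)=G_\sigma(x-y)\,G_{s(\sigma-s)/\sigma}(z-m),\qquad m=x+\tfrac s\sigma(y-x).
\]
Let $|x|\le r_{i+1}$, $|y|\le r_i$, $s\in[t_{i+1},2t_{i+1}]$ and $\sigma\in[t_i,2t_i]$. Then $s/\sigma\ge1/8$, so $|m|\le r_{i+1}-w_i/8$. Thus $\chi_i=1$ on $B_{w_i/16}(m)$, and Chebyshev's inequality gives
\[
\int\chi_i(z)\,G_{s(\sigma-s)/\sigma}(z-m)\,dz\ge1-\frac{512d}{\ell_i}.
\]
Multiply by $G_\sigma(x-y)\theta_i'(s)\Gamma_i(\sigma,y)$ and integrate in $(s,\sigma,y)$. We get $g_{i+1}(x)\ge(1-512d/\ell_i)g_i(x)$. Taking the product over $i\ge j$ yields
\begin{equation}\label{low}
g\ge g_j/2\quad\text{on }\overline{B_{r_{j+1}}}.
\end{equation}
This completes (a). The last two bounds in (c) follow from \eqref{up2}, \eqref{up3} and \eqref{low}.

For the first bound in (c), let $x\in A_j$ and $t\ge0$. On the cylinder $[t,t+t_j^2]\times B_{t_j}(x)$ we have $\cP P=-E_j$. We also have $0\le P\le Cg(x)$ there, by \eqref{up1}, \eqref{up3} and \eqref{low}. The interior derivative estimates for the backward heat equation, together with \eqref{up2}, give the bound at $(t,x)$.
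\end{proof}

\begin{theorem}\label{scalar}
Suppose that $\omega$ is not dense in $\Omega$. Let $k\in\CC(I)$ have no zero in $(0,a]$. Put $k_*(t)=\min\{1,\min_{[t,a]}|k|\}$ and assume that
\begin{equation}\label{nonq}
\int_0^a\Big(\frac1t\log\frac1{k_*(t)}\Big)^{1/2}dt<\infty .
\end{equation}
Then there is $V\in\CC(I\times\overline\Omega)$, of class $\CC^\infty$ if $k\in\CC^\infty(I)$, such that the problem
\begin{equation}\label{linV}
q'=\Delta q+Vq+\one_\omega u,\qquad q(0)=q_0+\int_0^ak(t)q(t)\,dt
\end{equation}
has the following properties.
\begin{itemize}
\item[(a)] It has exactly one mild solution for each $q_0$ and each $u$.
\item[(b)] There are nonzero $g,\phi_a\in\V$ such that $\langle q(a),\phi_a\rangle=\langle q_0,g\rangle$ for all $q_0$ and $u$.
\end{itemize}
In particular, \eqref{linV} is neither approximately controllable nor null controllable.
\end{theorem}

\begin{proof}
Assume that $0\in\Omega\setminus\overline\omega$. For large $j$, put $\beta_j=t_jk_*(t_{j+2})$. By \eqref{nonq}, $\sum_j\sqrt{t_j\log(1/\beta_j)}<\infty$. We can therefore choose $\ell_j\ge j^2$ such that $\sum_j\sqrt{\ell_jt_j}<\infty$ and $\ell_j/\log(1/\beta_j)\to\infty$. Then
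\begin{equation}\label{flat}
\beta_j^{-C}e^{-c\ell_j}\to0\quad\text{for all }C,c>0 .
\end{equation}
Take $P$ and $g$ from Lemma \ref{cascade}, with $J$ so large that $2t_J<a$ and $\overline{B_r}\subset\Omega\setminus\overline\omega$.

\smallskip\noindent
\textbf{STEP-I:} \emph{An adjoint solution with compact support.} For $\Lambda\ge0$, put $k_\Lambda(t)=e^{\Lambda t}k(t)$ and $(k_\Lambda\star f)(t)=\int_0^tk_\Lambda(t-s)f(s)\,ds$. Define
\[
\Phi=P-k_\Lambda\star P,\qquad W=\cP P-k_\Lambda\star\cP P .
\]
Since $\partial_t(k_\Lambda\star P)=k_\Lambda g+k_\Lambda\star\partial_tP$, we have
\begin{equation}\label{Phi}
\cP\Phi=k_\Lambda g+W,\qquad\Phi(0)=g .
\end{equation}
By Lemma \ref{cascade}(b), $W$ vanishes outside the set
\[
\mathcal Z=\big([t_J,a]\times\overline{B_{r_J}}\big)\cup\bigcup_{j\ge J}\mathcal Z_j,\qquad\mathcal Z_j=[t_{j+1},a]\times A_j .
\]
This set is relatively closed in $I\times B_r$.

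We show that $\Phi$ has no zero in $\mathcal Z$ when $\Lambda$ is large. As $k$ has constant sign, for $t\ge t_{j+1}$ we have
\begin{equation}\label{conv}
|k_\Lambda\star P|(t,x)\ge e^{\Lambda t_{j+2}}k_*(t_{j+2})\int_0^{t_{j+2}}P(s,x)\,ds .
\end{equation}
For $x\in A_j$, the bound on $\partial_tP$ in Lemma \ref{cascade}(c) shows that the last integral is at least $ct_j^Cg(x)$. Hence $|k_\Lambda\star P|\ge c\beta_j^Cg$ on $\mathcal Z_j$. By \eqref{flat} and the last bound in Lemma \ref{cascade}(c), there is $j_1$, independent of $\Lambda$, such that $|k_\Lambda\star P|>2P$ on $\mathcal Z_j$ for $j\ge j_1$.

The rest of $\mathcal Z$ is a compact subset of $(0,a]\times B_r$. By \eqref{conv}, the same inequality holds there once $\Lambda$ is large. We fix such a $\Lambda$. Then $\Phi\ne0$ on $\mathcal Z$, and $|\Phi|\ge c\beta_j^Cg$ on each $\mathcal Z_j$.

Define $V=\Lambda+W/\Phi$ where $\Phi\ne0$, and $V=\Lambda$ elsewhere. Since $W=0$ near every zero of $\Phi$ in $I\times B_r$, the function $V$ is continuous there. On $\mathcal Z_j$ we have $|W/\Phi|\le C\beta_j^{-C}e^{-c\ell_j}$. By \eqref{flat}, $V$ is continuous on $I\times\overline\Omega$. If $k$ is smooth, then Lemma \ref{cascade}(c) and the quotient rule give
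\[
|\partial^\alpha(W/\Phi)|\le C_\alpha\beta_j^{-C_\alpha}e^{-c\ell_j}\quad\text{on }\mathcal Z_j .
\]
All derivatives of $V$ then tend to zero as $|x|\to r$, so $V$ is smooth.

By \eqref{Phi}, the function $\phi=e^{-\Lambda t}\Phi$ satisfies
\begin{equation}\label{adjk}
\cP\phi=V\phi+kg,\qquad\phi(0)=g,\qquad\phi=0\ \text{ for }|x|\ge r .
\end{equation}
Moreover, $\phi_a:=\phi(a)=-e^{-\Lambda a}(k_\Lambda\star P)(a)$ has no zero in $B_r$. Formula \eqref{dual} shows that every solution of \eqref{linV} satisfies the identity in (b).

\smallskip\noindent
\textbf{STEP-II:} \emph{Perturbation of the potential.} Let $\mathcal V$ be the set of potentials, of the regularity required in the theorem, for which \eqref{adjk} has a solution that differs from the above $\phi$ by an element of $\CC_c^\infty((0,a)\times B_r)$. Assertion (b) holds for every $V\in\mathcal V$.

Put $T_Vz=\int_0^ak(t)q(t)\,dt$, where $q'=\Delta q+Vq$ and $q(0)=z$. The operator $T_V$ is compact, so (a) holds if and only if $\ker(\mathtt I-T_V)=\{0\}$. Choose $V\in\mathcal V$ for which this kernel has the least dimension $n$, and denote the associated solution again by $\phi$. We suppose that $n>0$ and derive a contradiction.

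Take nonzero vectors $z=T_Vz$ and $z^*=T_V^*z^*$. Let $q$ be the solution of $q'=\Delta q+Vq$ with $q(0)=z$, and put
\[
\psi(t)=\int_t^ak(s)U(t,s)z^*\,ds .
\]
Let $V_\varepsilon=V+\varepsilon\dot V+o(\varepsilon)$ be a curve in $\mathcal V$, with the remainder taken in $\LL^\infty$, and let $\dot T$ be the derivative of $T_{V_\varepsilon}$ at $0$. Write $\mathtt I-T_{V_\varepsilon}$ in block form with respect to the kernel and cokernel of $\mathtt I-T_V$. Its kernel has the same dimension as that of the Schur complement. The latter is an $n\times n$ matrix whose derivative at $0$ is the compression of $-\dot T$. By the minimality of $n$, this matrix vanishes for all small $\varepsilon$. Duhamel's formula now gives
\begin{equation}\label{firstvar}
0=\langle\dot Tz,z^*\rangle=\int_0^a\!\!\int_\Omega\dot V\,q\,\psi\,dx\,dt .
\end{equation}

\smallskip\noindent
\textbf{STEP-III:} \emph{The contradiction.} As $t\uparrow a$, we have $\psi(t)/(a-t)\to k(a)z^*$ in $\V$. Hence
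\begin{equation}\label{limit}
\frac{q(t)\psi(t)}{a-t}\to k(a)\,q(a)z^*\quad\text{in }\LL^1(\Omega).
\end{equation}
Every test function on $(0,a)\times(\Omega\setminus\overline{B_r})$ is an admissible $\dot V$. By \eqref{firstvar} and \eqref{limit}, $q(a)z^*=0$ a.e.\ outside $B_r$.

Next, let $\eta$ be a test function supported in $\{0<t<a,\ \phi\ne0\}$. For small $\varepsilon$, the function $\phi+\varepsilon\eta$ solves \eqref{adjk} with the potential
\[
V_\varepsilon=V+\varepsilon\,\frac{\cP\eta-V\eta}{\phi+\varepsilon\eta}\in\mathcal V .
\]
By \eqref{firstvar}, $\varrho=q\psi/\phi$ is a distributional solution of $\partial_t\varrho=\Delta\varrho+V\varrho$ on that set. Let $\zeta\in\CC_c^\infty(B_r)$. For $t$ near $a$, the function $\phi(t)$ has no zero on the support of $\zeta$, and we put $y(t)=\int\varrho(t)\zeta\,dx$. Then $y(a)=0$, and by \eqref{limit},
\[
y'(t)=\int\varrho(t)(\Delta\zeta+V\zeta)\,dx=O(a-t).
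\]
So $y(t)/(a-t)\to0$, that is, $\int q(a)z^*\zeta/\phi_a\,dx=0$. We conclude that $q(a)z^*=0$ a.e.\ in $\Omega$.

By \eqref{gauss}, the operator $T_V^*=\int_0^ak(s)U(0,s)\,ds$ maps $\LL^{p_1}$ to $\LL^{p_2}$ whenever $0\le1/p_1-1/p_2<2/d$. It also maps bounded functions to functions that are continuous in $\Omega$. Thus $z^*=T_V^*z^*$ is continuous, and $q(a)$ vanishes on the nonempty open set $\{z^*\ne0\}$. Remark \ref{onetime}, with time reversed, gives $q(a)=0$. Backward uniqueness for the heat equation with a bounded potential \cite{LM} then gives $z=0$. This contradiction proves that $n=0$.
\end{proof}

\begin{corollary}\label{iffk}
Let $\omega$ not be dense in $\Omega$. Let $h(q)=\int_0^akq\,dt$, where $k\in\CC(I)$ and $|k|$ is nondecreasing. Then \eqref{P} is approximately controllable for every $\F$ satisfying (F1)--(F2) if and only if \eqref{Qk} holds. The same is true of null controllability, for $\F$ with $\gamma=0$.
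\end{corollary}

\begin{proof}
The map $h$ satisfies \textit{(H1)}--\textit{(H2)} with $d\mu=|k|\,dt$, and $\mu((0,s])\le a|k(s)|$. If \eqref{Qk} holds, then $D_\mu(0)=\infty$ and Theorem \ref{main} applies. Otherwise $k$ has no zero in $(0,a]$ and satisfies \eqref{nonq}. We then take $\F(t,v)=\frac12\int_\Omega V(t,x)v(x)^2dx$, with $V$ from Theorem \ref{scalar}.
\end{proof}

\section{Applications}\label{sec6}

\begin{ex}[Mean value conditions]
Suppose that the support of $\mu$ contains no interval $(0,\eta)$. Then $D_\mu=\infty$ at points arbitrarily close to $0$, so \textit{(Q)} holds. Theorem \ref{main} thus applies to every admissible $h$ whose measure is carried by a closed nowhere dense set of times.

For instance, for every $\omega$, every bounded potential $V$, every $m\ge1$ and every $\eta\in(0,a)$, the equation $q'=\Delta q+Vq+\one_\omega u$ is approximately and null controllable under each of the conditions
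\[
q(0)=q_0+\frac1m\sum_{i=1}^mq\Big(\frac{ia}m\Big),\qquad q(0)=q_0+\frac1a\int_\eta^aq(t)\,dt .
\]
Both approximate the mean value condition $q(0)=q_0+\frac1a\int_0^aq(t)\,dt$. By Theorem \ref{scalar}, whenever $\omega$ is not dense, there is a smooth $V$ for which this limiting problem is uniquely solvable and has neither controllability property.
\end{ex}

\begin{ex}[The critical decay]
Let $\omega$ not be dense and $\beta\ge0$. Let $k$ be continuous and nondecreasing, with
\[
k(t)=\exp\Big(-\frac1{t\,|\log t|^{\beta}}\Big)\quad\text{for small }t>0 .
\]
Near $0$, the integrand in \eqref{Qk} equals $t^{-1}|\log t|^{-\beta/2}$. By Corollary \ref{iffk}, the integral condition with weight $k$ preserves approximate controllability for all admissible $\F$ exactly when $\beta\le2$.
\end{ex}

\begin{ex}[An inverse source problem]\label{inverse}
Consider $\partial_tv-\Delta v=R(t,x)g(x)$ in $(0,a)\times\Omega$, where $R$ is smooth and known, while $g$ and $v(0)$ are unknown. Suppose that $0<t_0<a$ and that $R(t_0,\cdot)$ has no zero in $\overline\Omega$. Then $v(t_0)$ and the lateral Cauchy data determine $g$ \cite{BK,IY1}. For $t_0=a$, a related coefficient problem was solved in \cite{IY2} using analyticity in time. We show that smoothness alone is not enough when $t_0=a$.

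Assume $0\in\Omega$. Take $P$ and $g$ from Lemma \ref{cascade}, with $\ell_j=j^2$ and $\overline{B_r}\subset\Omega$. Put
\[
v(t,x)=-\int_0^{a-t}P(s,x)\,ds,\qquad R(t,x)=1-\frac1{g(x)}\int_0^{a-t}\cP P(s,x)\,ds,
\]
with $R=1$ for $|x|\ge r$. By parts (b) and (c) of the lemma, $R$ is smooth. Clearly $R(a,\cdot)=1$, and direct differentiation gives $\partial_tv-\Delta v=Rg$. The function $v$ vanishes at $t=a$ and near $I\times\partial\Omega$, although $g\ne0$.
\end{ex}

\section{Conclusion and Future Work}
For heat hemivariational inequalities of pointwise linear growth, we have characterized the measures $\mu$ for which every admissible nonlocal condition preserves controllability, on all domains and from all control regions. The answer is the quasi-analyticity condition \textit{(Q)}. It involves only the behaviour of $\mu$ near the initial time, and not the size of the nonlocal term. For monotone scalar weights the threshold is sharp in every geometry with a non-dense control region.

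The potential in Theorem \ref{scalar} depends on time. We do not know whether the mean value condition can destroy approximate controllability for an autonomous superpotential $j(q)$. It would also be of interest to find the analogue of \textit{(Q)} for the neutral integro-differential equations of \cite{JAM}, whose resolvent families need not have the smoothing used in Section \ref{sec3}.

\begin{thebibliography}{99}
\bibitem{AN} S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, \emph{Comm. Pure Appl. Math.} 16 (1963), 121--239.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{BH} U. Biccari and V. Hern\'andez-Santamar\'ia, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.
\bibitem{BK} A. L. Bukhgeim and M. V. Klibanov, Global uniqueness of a class of multidimensional inverse problems, \emph{Soviet Math. Dokl.} 24 (1981), 244--247.
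\bibitem{By} L. Byszewski, Theorems about the existence and uniqueness of solutions of a semilinear evolution nonlocal Cauchy problem, \emph{J. Math. Anal. Appl.} 162 (1991), 494--505.
\bibitem{Cl} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{De} K. Deng, Exponential decay of solutions of semilinear parabolic equations with nonlocal initial conditions, \emph{J. Math. Anal. Appl.} 179 (1993), 630--637.
\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.
\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 125 (1995), 31--61.
\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u and E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, \emph{SIAM J. Control Optim.} 54 (2016), 2009--2019.
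\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.
\bibitem{IY1} O. Yu. Imanuvilov and M. Yamamoto, Lipschitz stability in inverse parabolic problems by the Carleman estimate, \emph{Inverse Problems} 14 (1998), 1229--1245.
\bibitem{IY2} O. Yu. Imanuvilov and M. Yamamoto, Inverse parabolic problems by Carleman estimates with data taken initial or final time moment of observation, arXiv:2211.11930.
\bibitem{In} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934), 29--32.
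\bibitem{JAM} J. Jindal, S. Arora and M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv preprint, October 2026.
\bibitem{Lin} F.-H. Lin, A uniqueness theorem for parabolic equations, \emph{Comm. Pure Appl. Math.} 43 (1990), 127--136.
\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960), 277--286.
\bibitem{Ma} N. I. Mahmudov, Approximate controllability of evolution systems with nonlocal conditions, \emph{Nonlinear Anal.} 68 (2008), 536--546.
\bibitem{MRT} L. Malaguti, K. Rykaczewski and V. Taddei, Controllability in dynamics of diffusion processes with nonlocal conditions, \emph{Mediterr. J. Math.} 16 (2019), no.~3.
\bibitem{Mi} E. Michael, Continuous selections. I, \emph{Ann. of Math.} 63 (1956), 361--382.
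\bibitem{MOS} S. Mig\'orski, A. Ochal and M. Sofonea, \emph{Nonlinear Inclusions and Hemivariational Inequalities}, Springer, 2013.
\bibitem{PW} K. D. Phung and G. Wang, Quantitative unique continuation for the semilinear heat equation in a convex domain, \emph{J. Funct. Anal.} 259 (2010), 1230--1247.
\bibitem{PH} M. F. Pinaud and H. R. Henr\'iquez, Controllability of systems with a general nonlocal condition, \emph{J. Differential Equations} 269 (2020), 4609--4642.
\bibitem{Po} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.
\end{thebibliography}

\end{document}
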